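# Classifier Invariant PU Learning at the Optimal Exchange Rate, for Every Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier invariant method for positive (P) and unlabeled (U) data builds one labeled dataset and hands it to an arbitrary supervised learner. We determine how large this dataset can be if it must be indistinguishable, in total variation, from an i.i.d. labeled sample. Let $\pi$ be the class prior and $\bar\eta$ an upper bound on the class posterior. We show that $n_+$ positive and $n_u$ unlabeled examples can be converted into $m$ labeled examples when $(1-\pi m/n_+)(1-m/n_u)>\bar\eta$. The conversion runs in polynomial time. It works for every marginal distribution and every bounded kernel, provided the posterior is a known link function of an element of the kernel's Hilbert space. The inequality is sharp, already on three points. The kernel assumption is sharp on the Hölder scale. The main tool is a conversion between binary regression models whose error depends on neither the sample size nor the kernel.**

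***Index Terms*—model agnostic, PU learning, kernel methods, comparison of experiments**

## I. Introduction

Methods for learning from positive and unlabeled data come in two families. The first prepares a labeled dataset and then calls a standard classifier [2]. The second changes the training objective, for example to an unbiased risk estimate in which positive examples also appear with negative weight [4], [5]. The first family lets the user keep any learner, while the second has most of the statistical theory.

Dhurandhar and Gurumoorthy [1] argued that the first family need not be inferior. Their method, MAPUL, labels and weights the data once by kernel mean matching. Their approximation guarantee concerns the matching objective, and their generalization analysis concerns one classifier. Neither compares the prepared dataset with real labeled data. This leaves the question behind their proposal: *can a single preprocessing step make PU data as good as labeled data for every learner, and at what cost?*

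We answer it for all kernel models. The cost is given by

$$\Big(1-\frac{\pi m}{n_+}\Big)\Big(1-\frac{m}{n_u}\Big)>\bar\eta , \tag{1}$$

with both factors positive. Our procedure has two steps:

(i) Set aside some positives, and pool the others with U. Each pooled point carries a bit that records its origin.

(ii) Convert these bits jointly into new bits that select a sample from the negative class.

### A. Advantages of the framework

(i) The output has asymptotically the law of a labeled sample. Every learner, including its tuning and validation steps, therefore performs as it would on $m$ true examples, up to $o(1)$ in any bounded loss.

(ii) The output consists of input points and carries no weights.

(iii) The yield is linear in the sample size, with the optimal constant. For $\pi=1/2$, $\bar\eta=0.8$ and $n_+=n_u=n$, it is about $0.14n$. With unlimited U data, $\pi/(1-\bar\eta)$ positives buy one labeled example.

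(iv) We assume nothing about the marginal, the dimension, or the decay of the kernel's eigenvalues.

## II. Problem Definition

Let $p$ be a distribution on $X\times\{+1,-1\}$ with marginal $\mu$, posterior $\eta(x)=p(y=+1\mid x)$ and known prior $\pi=\int\eta\,d\mu\in(0,1)$. We observe independent i.i.d. samples P and U, of sizes $n_+$ and $n_u$, from $\eta\mu/\pi$ and $\mu$.

A *relabeler* is a randomized map from (P, U) to a list of $m$ labeled points. Its *error* at $p$ is the total variation distance between the law of this list and $p^{\otimes m}$. Unless stated otherwise, $m\to\infty$ with

$$\pi m/n_+\to r_+,\qquad m/n_u\to r_u .$$

A *kernel model* consists of the following known objects:

- a measurable kernel $k$ with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal K$;
- a compact interval $J$;
- a link $\Phi$, real analytic near $J$, with $\Phi'>0$ and $0\le\Phi\le\bar\eta$ on $J$.

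A distribution belongs to the model if $\eta=\Phi\circ f$ for some $f\in\mathcal K$ with values in $J$. The identity, logistic and probit links all qualify. The marginal $\mu$ and the norm of $f$ are arbitrary and unknown.

## III. Methodology

We reduce relabeling to a problem about bits, describe the algorithm, and then state the guarantees.

### A. Framework

Fix $s_+,s_u\in(0,1)$ slightly above $r_+,r_u$, and $M$ slightly above $m$. By taking Poisson numbers of points from P and U, we obtain independent Poisson processes $P_0,P_1,U_1$ with intensities

$$M\eta\mu,\qquad M\frac{1-s_+}{s_+}\eta\mu,\qquad \frac{M}{s_u}\mu .$$

The points of $P_0$ will be the output positives. The *pool* is $P_1\cup U_1$, in random order. It has intensity $MD\mu$, where $D=(1-s_+)\eta/s_++1/s_u$. Put

$$q=\frac{(1-s_+)\eta}{s_+D},\qquad \theta=\frac{1-\eta}{D}.$$

Let $Z_i=1$ if the pooled point $x_i$ came from $P_1$, and $Z_i=0$ otherwise. Given the locations, the $Z_i$ are independent with means $q(x_i)$. We want independent bits $Y_i$ with means $\theta(x_i)$. The points with $Y_i=1$ would then form a Poisson process of intensity $M(1-\eta)\mu$, which is the missing negative sample.

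Let $W=s_u$ when $Z=0$ and $W=-s_+/(1-s_+)$ when $Z=1$. This is the signed weight of unbiased PU learning. It satisfies $\mathbb EW=\theta$ and

$$\theta(1-\theta)-\operatorname{Var}W=\mathbb EW-\mathbb EW^2=\frac{(1-s_+)(1-s_u)-\eta}{(1-s_+)D}. \tag{2}$$

So (1) says that $Z_i$ has more Fisher information than $Y_i$. But $W$ can be negative, so it cannot be used as a probability. We instead move information between points in Gaussian form.

**Readings.** Let $v_1,\dots,v_N$ be known vectors of norm at most one in a Euclidean space. Let $g$ be an unknown vector and $h_i=\langle g,v_i\rangle$.

A *reading of precision* $\Gamma\succeq0$ is a vector with law $\mathcal N(\Gamma g,\Gamma)$. A reading of $h_i$ of precision $b\ge0$ is a scalar with law $\mathcal N(bh_i,b)$. Multiplied by $v_i$, it becomes a reading of precision $bv_iv_i^T$. We use three facts.

- The sum of independent readings is a reading, and the precisions add.
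- If $\Gamma\succeq\sum_i b_iv_iv_i^T$, a reading of precision $\Gamma$ can be *split* into independent readings of the $h_i$, of precisions $b_i$, and a reading of precision $\Gamma-\sum_i b_iv_iv_i^T$. Indeed, the sum of such pieces is sufficient for $g$, so we can draw the pieces given the sum without knowing $g$.
- A *blank* of precision $F$ is a draw from $\mathcal N(0,F)$. It needs no data, and

$$\mathrm{KL}\big(\mathcal N(Fg,F)\,\|\,\mathcal N(0,F)\big)=\tfrac12\,g^TFg. \tag{3}$$

*Definition 1 (Regular pair):* Two Bernoulli families $(P_h,Q_h)$ are *$\varepsilon$-regular*, for $0<\varepsilon<1/2$, if the following hold. Their success probabilities are holomorphic and bounded by $1/\varepsilon$ on $|h|<\varepsilon$, are real for real $h$, and lie in $[\varepsilon,1-\varepsilon]$ at $h=0$. Their Fisher informations at $0$ satisfy $I_P\ge I_Q+\varepsilon$.

Let $\Lambda$ be a sufficiently large constant depending only on $\varepsilon$. Put $\delta=\varepsilon/4$ and $p_0=\Lambda^{-7/5}$.

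A *ticket* consists of a mode and an independent level $K$. The mode is $0,1,2,3$ with probabilities $1-3p_0,p_0,p_0,p_0$. The level equals $\ell\ge1$ with probability $w_\ell\propto\ell^{-16}$. The *price* of a ticket is $0$ in mode $0$, and $b(K)=2\Lambda+K^2\Lambda^{6/5}$ otherwise.

### B. Algorithmic Description

**Algorithm 1** RELABEL

1. Form $P_0$, the pool, and a small independent pilot pool. Replace every origin bit by a fair bit with a small constant probability $\zeta$.
2. Fit $\hat f\in\mathcal K$ on the pilot pool by regularized convex minimization (Appendix E).
3. Run CONVERT on the pool with $v_i=k(x_i,\cdot)$. Here $P^i_h$ and $Q^i_h$ are the laws of $Z_i$ and $Y_i$ when $f(x_i)=\hat f(x_i)+h$.
4. Label $P_0$ positive and the points with $Y_i=1$ negative. Return $m$ of these points, drawn without replacement.

If a step cannot be carried out, the output is arbitrary.

**Algorithm 2** CONVERT

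*Input:* vectors $v_i$, bits $Z_i$, and $\varepsilon$-regular pairs $(P^i_h,Q^i_h)$.

1. Independently give each $i$ a ticket, of price $b_i$, and a *generation*, equal to $j\ge1$ with probability $2^{-j}$. Start a reading called the *reservoir* at precision $0$.
2. For each non-empty generation $j$, in decreasing order:
   - (a) Add the readings saved by generation $j+1$ to a blank of precision $E_j$ (Lemma III.3). For each $i$ in generation $j$, split off an *auxiliary* reading of $h_i$ of precision $b_i$. Discard the rest.
   - (b) For each $i$ in generation $j$, add a blank of precision $F_i$ (Lemma III.2) to the reservoir. Split off readings of $h_i$ of precisions $\Lambda$ and $\delta$, and save the second. Give the first, together with $Z_i$, the ticket and the auxiliary reading, to the exchange step (Lemma III.1). Record its bit $Y_i$ and add its returned reading to the reservoir.
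3. Return $Y_1,\dots,Y_N$.

Each point borrows precision from the reservoir and, on average, returns more than it took. The auxiliary readings are rarely needed, and they make each exchange exact. All of the error therefore comes from the blanks.

### C. Theoretical Guarantees

Proofs are in the Appendix. In Lemma III.3 and Theorem III.4, $C$ and $c$ depend only on $\varepsilon$.

**Lemma III.1** (Exact exchange)**.** *For every $\varepsilon$-regular pair there is a randomized map with the following property. Its independent inputs are $Z\sim P_h$, a reading of $h$ of precision $\Lambda$, and a ticket together with a reading of $h$ whose precision is the ticket's price. It outputs $(Y,\Lambda',t)$ with $0\le\Lambda'\le2\Lambda$. Whenever $|h|\le\Lambda^{-3/5}$,*

$$Y\sim Q_h,\qquad t\mid(Y,\Lambda')\sim\mathcal N(\Lambda'h,\Lambda'),\qquad \mathbb E\Lambda'\ge\Lambda+3\varepsilon/4 .$$

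The next lemma shows that a reservoir with positive drift needs only a bounded amount of outside help in each direction, however long it runs.

**Lemma III.2** (Reservoir)**.** *Fix $\rho>0$ and $\Gamma_0\succeq0$. Let $(c_i,\Delta_i)$ be a bounded adapted sequence with $0\le c_i\le\rho/2$ and $\Delta_i\ge-c_i$. Define*

$$R_i=(\Gamma_i+\rho I)^{-1},\qquad F_i=2c_i\rho^2R_{i-1}v_iv_i^TR_{i-1},\qquad \Gamma_i=\Gamma_{i-1}+F_i+\Delta_iv_iv_i^T .$$

*Then $\Gamma_{i-1}+F_i\succeq c_iv_iv_i^T$ and $\Gamma_i\succeq0$ for all $i$. If $\gamma>0$ and $\mathbb E[c_i\mid\text{past}]\le\gamma\,\mathbb E[\Delta_i-2\Delta_i^2/\rho\mid\text{past}]$ for all $i$, then*

$$\mathbb E\sum_iF_i\preceq2\gamma\rho^2R_0 .$$

CONVERT uses this lemma, with the points indexed in processing order, for $\Gamma_0=0$, $\rho=32\Lambda^2/\varepsilon$, $c_i=\Lambda+\delta$ and $\Delta_i=\Lambda_i'-c_i$.

For step 2(a), put

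$$A_j=\delta\sum_{i\text{ in generation }j+1}v_iv_i^T,\qquad B_j=\sum_{i\text{ in generation }j}b_iv_iv_i^T .$$

**Lemma III.3** (Transfer)**.** *There are matrices $E_j\succeq0$ with $A_j+E_j\succeq B_j$ and $\mathbb E\sum_{j\ge1}E_j\preceq CI$. Each $E_j$ depends only on the $v_i$, the generations, and the tickets of generation $j$.*

These lemmas give our main tool.

**Theorem III.4** (Dimension-free conversion)**.** *Let $\|g\|\le c$, and let $Z_i\sim P^i_{h_i}$ be independent. The output of CONVERT satisfies*

$$\mathrm{KL}\Big(\bigotimes_iQ^i_{h_i}\ \Big\|\ \mathrm{Law}(Y_1,\dots,Y_N)\Big)\le C\|g\|^2 .$$

Ignoring the input and drawing from $\bigotimes_iQ_0^i$ costs order $\sum_ih_i^2$, which can be $N\|g\|^2$. The theorem removes the factor $N$ and leaves no logarithm in its place. This matters because, for a general kernel, the pilot error $\|f-\hat f\|_{\mathcal K}$ tends to zero with no guaranteed rate.

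**Theorem III.5** (Main result)**.** *Fix a kernel model, and suppose that $r_+,r_u<1$ and $(1-r_+)(1-r_u)>\bar\eta$. Then the error of RELABEL tends to zero at every distribution in the model that has prior $\pi$.*

**Optimality:** The region (1) cannot be enlarged. The class in the next theorem is a kernel model, with $k(x,x')=\mathbf 1\{x=x'\}$ and the identity link.

**Theorem III.6.** *Let $X$ have three points, $0<\pi<\bar\eta\le1$ and $r_+,r_u\in(0,\infty)$. Suppose that $(1-r_+)_+(1-r_u)_+<\bar\eta$. Then every sequence of relabelers fails to have vanishing error at some distribution with prior $\pi$ and $\eta\le\bar\eta$.*

Hölder functions of smoothness $\alpha>d/2$ on $[0,1]^d$ lie in a Sobolev space with a bounded kernel, so Theorem III.5 covers them. Below $d/2$, no linear yield is possible.

**Theorem III.7.** *Let $\mu$ be uniform on $[0,1]^d$, $0<\alpha<d/2$ and $0<R\le\min(\pi,1-\pi)/2$. Let $n_+\to\infty$ and $m/n_+^{2\alpha/d}\to\infty$, with $n_u$ arbitrary. For every sequence of relabelers there is a single $\eta$, with $\int\eta\,d\mu=\pi$ and $\|\eta-\pi\|_{C^\alpha}\le R$, at which the error has limit superior $1$.*

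The method also covers the censoring setting [3]. There one sees $n$ i.i.d. points, and each positive is marked as such with a known probability $e\in(0,1)$.

**Corollary III.8.** *In the censoring setting, vanishing error is attainable at every distribution of a kernel model whenever $\lim m/n<e(1-\bar\eta)/(1-e\bar\eta)$.*

## IV. Time Complexity

With $N$ pooled points, CONVERT works in the span of the $v_i$ and needs only their Gram matrix. It makes at most $N+1$ passes of the recursion in Lemma III.2: one for the reservoir, and one for each generation and level that occur together. Each pass uses $O(N)$ operations on $N\times N$ matrices. The pilot is a strongly convex problem, and an approximate solution suffices.

The total time is polynomial in a real-arithmetic model that allows eigendecompositions, one-dimensional integrals and sampling from explicit one-dimensional laws. It is paid once, whatever learners follow. Our constant $\Lambda$ is very large, and we make no claim about practical sample sizes.

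## V. Related Work and Discussion

Within PU learning, the closest comparison with supervised learning is that of Niu et al. [6], who compare upper bounds on the estimation errors of particular risk minimizers. Finite-sample bounds for a given hypothesis class appear in [7]. Our comparison is between the datasets themselves, and it has a matching converse. That converse rests on a test between two distributions, so tailoring the method to the task does not avoid it.

One could also estimate $\eta$, as in [3], and draw labels from the estimate. The usual guarantee then needs $m\|\hat\eta-\eta\|_2^2\to0$. For $\alpha$-Hölder posteriors and $n$ examples, this gives only $m=o(n^{2\alpha/(2\alpha+d)})$.

Our criterion is a pointwise version of Le Cam's deficiency [8], which also underlies sample amplification [9]. Grama and Nussbaum [10] proved asymptotic equivalence of binary and Gaussian regression on an interval for Hölder smoothness above $1/2$. Reiß [11] treated Gaussian regression above $d/2$, and Brown and Zhang [12] showed failure at $1/2$. Theorem III.4 requires a strict gap in Fisher information. In return it holds for every design and every bounded kernel.

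Lou, Bresler and Pananjady [13], [14] convert scalar models efficiently, using signed kernels and rejection sampling. Their conversions from a Gaussian source lose a factor of signal that is polylogarithmic in the target accuracy. The reservoir avoids such a loss by reusing the precision that a step does not consume.

Several ingredients are borrowed. Exact simulation of a coin is the Bernoulli factory problem [15], [16], and randomizing over levels of accuracy is a standard debiasing device [17]. Gaussian splitting is classical; see [18]. The resolvent argument is modeled on the barrier method [19], [20]. The averaging in Theorem III.6 is the usual argument against superefficiency [21, Ch. 8].

Some limits remain. Unlike MAPUL, our method needs the prior, which is in general not identifiable when $\bar\eta<1$. Convergence in Theorem III.5 holds at each distribution, and we do not claim that it is uniform. We leave open equality in (1), the smoothness $\alpha=d/2$, and several positive classes.

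## Appendix

### A. Proof of Lemma III.1

All $O(\cdot)$ terms depend only on $\varepsilon$, and $o(1)$ refers to $\Lambda\to\infty$.

**Step 1: exact coins.** Let $a_0\in[\varepsilon,1-\varepsilon]$. Let $a(h)$ be holomorphic on $|h|<2\Lambda^{-3/5}$, real for real $h$, with $\sup|a-a_0|=\varpi$. We claim that if $\varpi$ is small enough in terms of $\varepsilon$, a reading of precision $K^2\Lambda^{6/5}$ yields a coin of bias exactly $a(h)$, for all real $|h|\le\Lambda^{-3/5}$.

Put $x=\Lambda^{3/5}h$. Multiply $a-a_0$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $(-3/2,3/2)$. Cauchy's estimates bound its first 16 derivatives in $x$ by $O(\varpi)$. Its Fourier series therefore gives, for $|x|\le1$,

$$a=a_0+\alpha_0+\sum_{\ell\ge1}\alpha_\ell\cos(\ell x+\vartheta_\ell),\qquad \alpha_0=O(\varpi),\quad\alpha_\ell=O(\varpi\ell^{-16}).$$

Rescale the reading to $G\sim\mathcal N(x,K^{-2})$. Output $1$ with probability

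$$a_0+\alpha_0+e^{1/2}\,w_K^{-1}\alpha_K\cos(KG+\vartheta_K).$$

This lies in $[0,1]$ for small $\varpi$. Its mean is $a$, because $\mathbb E[\cos(KG+\vartheta_K)\mid K]=e^{-1/2}\cos(Kx+\vartheta_K)$.

**Step 2: an approximate exchange.** Primes denote derivatives in $h$ at $0$. Put

$$\xi_z=(\log P_h(z))',\quad \psi_y=(\log Q_h(y))',\quad \kappa_y=-(\log Q_h(y))'',\quad \Lambda_y=\Lambda+I_P-\kappa_y .$$

Let $\varphi(\cdot\,;\sigma^2)$ be the centered normal density. Our target density is

$$\tau_h(y,t)=Q_h(y)\,\varphi(t-h\Lambda_y;\Lambda_y).$$

Let $s$ be the reading of precision $\Lambda$, and let $S=(s+\xi_Z)/\Lambda$. Propose $y$ with probability

$$\omega_y(S)=Q_0(y)+Q_0'(y)S+\tfrac12Q_0''(y)(S^2-1/\Lambda),$$

and set $t=\Lambda S-\psi_y$. The two numbers $\omega_y$ sum to one. If one of them is negative, propose $y=0$.

Call $|t|\le\sqrt\Lambda\log\Lambda$ the *bulk*. There both $\omega_y$ are positive, and the proposal has density

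$$m_h(y,t)=\omega_y\Big(\frac{t+\psi_y}{\Lambda}\Big)\sum_zP_h(z)\,\varphi(t+\psi_y-\xi_z-h\Lambda;\Lambda).$$

Write $u=t/\Lambda$, $\psi=\psi_y$, $\kappa=\kappa_y$, $\varphi_*=\varphi(t-h\Lambda;\Lambda)$ and $\nu=\Lambda^{-1/2}\log\Lambda$. We use

$$\varphi(t+c-h\Lambda;\Lambda)=\varphi_*\,e^{-c(u-h)-c^2/(2\Lambda)},$$

$$\sum_zP_h(z)\xi_z=I_Ph+O(|h|^2),\qquad \sum_zP_h(z)\xi_z^2=I_P+O(|h|).$$

For $t$ in the bulk and complex $|h|<2\Lambda^{-3/5}$, Taylor expansion gives the following, each up to $O(\nu^3)$:

$$\begin{aligned}
\log\frac{\omega_y}{Q_0(y)}&=\psi u+\frac{\psi^2}{2\Lambda}-\frac\kappa2\Big(u^2-\frac1\Lambda\Big),\\
\log\frac{m_h}{\omega_y\varphi_*}&=-\psi(u-h)-\frac{\psi^2}{2\Lambda}+\frac{I_P}2\Big(u^2-h^2-\frac1\Lambda\Big),\\
\log\frac{\tau_h}{Q_0(y)\varphi_*}&=\psi h-\frac{\kappa h^2}2+\frac{I_P-\kappa}2\Big(u^2-h^2-\frac1\Lambda\Big).
\end{aligned}$$

The first two right-hand sides add up to the third. Hence $\tau_h/m_h$ is holomorphic in $h$, and uniformly

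$$\tau_h/m_h=1+O(\nu^3)=1+o(p_0). \tag{4}$$

**Step 3: making it exact.** Put $\chi=1-5p_0/2$. On *success* with $(y,t)$, the map outputs $(y,\Lambda_y,t)$. On *failure* it outputs $\Lambda'=t=0$. All coins of $h$-dependent bias below come from Step 1, using a piece split from the ticket's reading.

- *Mode 0.* Make a proposal. Succeed if $t$ is in the bulk.
- *Mode 1.* Make a proposal. If $t$ is in the bulk, succeed with probability $\frac12+\chi(\tau_h/m_h-1)/p_0$, which is $\frac12+o(1)$ by (4).
- *Mode 2.* Draw $y\sim Q_0$. Split a reading $t$ of precision $2\Lambda$ from the ticket's reading. If $t$ is outside the bulk, toss two independent coins with biases
$$\frac{2\chi\,\varphi(t;\Lambda_y)}{p_0\,\varphi(t;2\Lambda)}\qquad\text{and}\qquad\frac{Q_h(y)}{2Q_0(y)}\,e^{h^2(\Lambda-\Lambda_y/2)},$$
and succeed if both show $1$. The first bias does not depend on $h$, and it is at most $4p_0^{-1}e^{-(\log\Lambda)^2/5}\le1$. The second is $\frac12+o(1)$.
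- *Mode 3.* Fail, and draw $Y$ from $Q_0+\frac52(Q_h-Q_0)=Q_0+o(1)$.

When mode 0, 1 or 2 does not succeed, it fails and draws a fresh $Y\sim Q_0$.

In the bulk, the density of success with $(y,t)$ is

$$(1-3p_0)m_h+\tfrac12p_0m_h+\chi(\tau_h-m_h)=\chi\tau_h .$$

Outside the bulk only mode 2 contributes. Its reading has density $\varphi(t;2\Lambda)e^{ht-h^2\Lambda}$, so the success density is again $\chi\tau_h$.

Failure therefore has probability $5p_0/2$, of which $3p_0/2$ comes from modes 0 to 2. The probability of failing with $Y=y$ is

$$\tfrac32p_0Q_0(y)+p_0\big(Q_0(y)+\tfrac52(Q_h(y)-Q_0(y))\big)=\tfrac52p_0Q_h(y).$$

This proves both distributional claims. Finally, $\sum_yQ_0(y)\kappa_y=I_Q$, so

$$\mathbb E\Lambda'=\chi\sum_yQ_h(y)\Lambda_y=\Lambda+I_P-I_Q+O(\Lambda^{-2/5}).\qquad\square$$

### B. Proof of Lemma III.2

Drop the indices, so that $\Gamma=\Gamma_{i-1}\succeq0$ and $R=R_{i-1}$. Write $v=\Gamma Rv+\rho Rv$. For every vector $w$, the Cauchy–Schwarz inequality gives

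$$(w^T\Gamma Rv)^2\le(w^T\Gamma w)(v^TR\Gamma Rv)\le\frac{w^T\Gamma w}{4\rho}.$$

Hence $cvv^T\preceq\frac{c}{2\rho}\Gamma+F\preceq\Gamma+F$, and so $\Gamma_i\succeq0$.

Next, $\Gamma+\rho I+\Delta vv^T\succeq\rho I/2$. Inversion reverses the order, so the Sherman–Morrison formula gives

$$R_i\preceq R-\frac{\Delta}{1+\Delta\,v^TRv}\,Rvv^TR\preceq R-\Big(\Delta-\frac{2\Delta^2}\rho\Big)Rvv^TR .$$

Here we used $v^TRv\le1/\rho$ and $\Delta\ge-\rho/2$. Taking conditional expectations yields $\mathbb EF_i\preceq2\gamma\rho^2\,\mathbb E(R_{i-1}-R_i)$. Sum over $i$. $\square$

### C. Proof of Lemma III.3

Fix $j$ and put $V_j=2^{-j}\sum_iv_iv_i^T$. Let $L$ be the span of the eigenvectors of $V_j$ with eigenvalue at least one. For a sum of terms $v_iv_i^T$, a superscript $L$ or $\perp$ means that each $v_i$ is replaced by its projection on $L$ or $L^\perp$.

Fix a level $\ell$, and put

$$\beta_\ell=3p_0w_\ell\,b(\ell)\le9\Lambda^{-1/5}\ell^{-14}.$$

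Let $a_i=\delta$ if $i$ is in generation $j+1$, and $a_i=0$ otherwise. Let $b_{i\ell}=b_i$ if $i$ is in generation $j$ and has level $\ell$, and $b_{i\ell}=0$ otherwise. Apply Lemma III.2 in the space $L$ with

$$\Gamma_0=\beta_\ell V_j^L,\qquad c_i=4b_{i\ell}+2^{-j}\beta_\ell,\qquad \Delta_i=\frac{a_i}{2\ell^2}-c_i,\qquad \rho=10\,b(\ell).$$

The pairs $(c_i,\Delta_i)$ are independent, $c_i\le\rho/2$, and $\mathbb Ec_i=5\cdot2^{-j}\beta_\ell$. Also $2\Delta_i^2/\rho\le a_i/(4\ell^2)+c_i$. For large $\Lambda$ it follows that

$$\mathbb E\big[\Delta_i-2\Delta_i^2/\rho\big]\ge2^{-j}\Big(\frac\delta{8\ell^2}-10\beta_\ell\Big)\ge\frac{2^{-j}\delta}{16\ell^2}.$$

So we may take $\gamma=80\beta_\ell\ell^2/\delta$. Let $F^{(\ell)}=\sum_iF_i$. Using $x+y\ge2\sqrt{xy}$, we get, on $L$,

$$\mathbb EF^{(\ell)}\preceq2\gamma\rho^2(\beta_\ell V_j+\rho I)^{-1}\preceq\gamma\rho^{3/2}\beta_\ell^{-1/2}V_j^{-1/2}\preceq C\ell^{-2}V_j^{-1/2}.$$

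The conclusion $\Gamma_N\succeq0$ reads

$$4\Big(\sum_ib_{i\ell}v_iv_i^T\Big)^L\preceq\frac{A_j^L}{2\ell^2}+F^{(\ell)} .$$

Summing over the levels that occur in generation $j$ gives $4B_j^L\preceq A_j^L+\sum_\ell F^{(\ell)}$.

The inequality $(x+y)(x+y)^T\preceq2xx^T+2yy^T$ gives $B_j\preceq2B_j^L+2B_j^\perp$ and $A_j^L\preceq2A_j+2A_j^\perp$. Hence $B_j\preceq A_j+E_j$ with

$$E_j=A_j^\perp+2B_j^\perp+\tfrac12\sum_\ell F^{(\ell)} .$$

The first two terms have expectation at most $CV_j^\perp$. Therefore $\mathbb EE_j\preceq C\,\Omega(V_j)$, where $\Omega(x)=\min(x,x^{-1/2})$. All the $V_j$ are multiples of one matrix, and $\sum_j\Omega(2^{-j}x)\le6$ for every $x\ge0$. $\square$

### D. Proof of Theorem III.4

Take $c=\Lambda^{-3/5}$, so that $|h_i|\le\Lambda^{-3/5}$ for all $i$. Define the *ideal run* of CONVERT by replacing every blank with a fresh true reading of the same precision.

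Let the *history* consist of the generations and the pairs $(Y_i,\Lambda_i')$ produced so far. It does not include the tickets. The precision of the reservoir is a function of the history.

We claim that in the ideal run, given the history, the following are independent and have their nominal laws:

- the reservoir;
- each saved reading not yet used;
- the bit $Z_i$ of each unprocessed point;
- the ticket of each unprocessed point, paired with its auxiliary reading if that has been made.

The claim holds at the start. Step 2(a) uses only the readings saved by generation $j+1$, the tickets of generation $j$ and fresh randomness. By Lemma III.3 the split is possible. Given these tickets, it produces independent readings of precisions $b_i$. So step 2(a) preserves the claim.

In step 2(b), the split is possible by Lemma III.2. The inputs to the exchange step are independent of everything else that is retained, and they have the laws required by Lemma III.1. That lemma shows that the claim survives when $(Y_i,\Lambda_i')$ joins the history. It also shows that $Y_i\sim Q^i_{h_i}$ given the previous history. The ideal run thus outputs exactly $\bigotimes_iQ^i_{h_i}$.

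In the ideal run, $|\Delta_i|\le2\Lambda$ and $\mathbb E[\Delta_i\mid\text{history}]\ge\varepsilon/2$. Since $2\Delta_i^2/\rho\le\varepsilon/4$, Lemma III.2 applies with $\gamma=8\Lambda/\varepsilon$. It gives $\mathbb E\sum_iF_i\preceq2\gamma\rho I$.

The real and ideal runs have the same transition laws except at the blanks. By the chain rule, (3) and Lemma III.3, the divergence of the ideal run from the real run is

$$\tfrac12\,g^T\,\mathbb E_{\text{ideal}}\Big[\sum_iF_i+\sum_{j\text{ non-empty}}E_j\Big]\,g\le C\|g\|^2 .$$

Passing to the outputs cannot increase it. $\square$

### E. Proof of Theorem III.5

**Sample sizes.** Choose $\iota>0$ and $s_+,s_u\in(0,1)$ with

$$(1+2\iota)r_+<s_+,\qquad(1+2\iota)r_u<s_u,\qquad(1-s_+)(1-s_u)>\bar\eta .$$

Let $M=(1+\iota)m$. Form the pilot pool like the pool, with $\iota m$ in place of $M$.

The numbers of points taken from P and U are Poisson, with means at most $(1+2\iota)\pi m/s_+$ and $(1+2\iota)m/s_u$. These points are available except with probability $e^{-\Theta(m)}$. So we may treat the processes as exactly Poisson.

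**Regularity.** Put $\varrho=s_u+s_+/(1-s_+)$. Then $\theta=s_u-\varrho q$ and $\operatorname{Var}W=\varrho^2q(1-q)$. By (2), $\theta(1-\theta)>\varrho^2q(1-q)$ for $0\le\eta\le\bar\eta$. In particular $0<\theta<1$.

After step 1 of RELABEL, an origin bit has mean $G=(1-\zeta)q+\zeta/2$. For a small enough $\zeta$,

$$(1-\zeta)^2\,\theta(1-\theta)>\varrho^2\,G(1-G).$$

Regard $G$ and $\theta$ as functions of $z\in J$ through $\eta=\Phi(z)$. They are analytic near $J$, with $G'>0$ and $\theta'=-\varrho G'/(1-\zeta)$. The last inequality becomes

$$\frac{G'^2}{G(1-G)}>\frac{\theta'^2}{\theta(1-\theta)} .$$

By compactness there is an $\varepsilon>0$ such that the Bernoulli families with means $G(z+h)$ and $\theta(z+h)$ are $\varepsilon$-regular for every $z$ within $\varepsilon$ of $J$.

**The pilot.** Take $f$ to be the element of least norm among those that agree with it $\mu$-almost everywhere. Extend $G|_J$ to a continuous, strictly increasing map from $\mathbb R$ to $(0,1)$, and let $\Psi$ be a primitive of the extension.

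Let $\mathcal L(u)=\mathbb E[\Psi(u(x))-Zu(x)]$ for a pooled pair $(x,Z)$, and let $\hat{\mathcal L}$ be the corresponding average over the $n'$ pilot pairs. The law of $x$ is equivalent to $\mu$, and $\Psi$ is strictly convex. So the minimizers of $\mathcal L$ are the functions equal to $f$ almost everywhere.

With $\lambda=m^{-1/4}$, let $\hat f$ and $f_\lambda$ minimize $\hat{\mathcal L}(u)+\frac\lambda2\|u\|^2$ and $\mathcal L(u)+\frac\lambda2\|u\|^2$ over $\mathcal K$. Strong convexity gives

$$\lambda\|\hat f-f_\lambda\|\le\|\nabla\hat{\mathcal L}(f_\lambda)-\nabla\mathcal L(f_\lambda)\| .$$

Given $n'$, the right side has second moment at most $1/n'$, and $n'$ is of order $m$. So $\|\hat f-f_\lambda\|\to0$ in probability.

Comparing the regularized objective at $f_\lambda$ and at $f$ gives $\|f_\lambda\|\le\|f\|$ and $\mathcal L(f_\lambda)\to\mathcal L(f)$. By weak lower semicontinuity, every weak limit point of $f_\lambda$ minimizes $\mathcal L$ and has norm at most $\|f\|$. It therefore equals $f$. Weak convergence and the norm bound give $\|f_\lambda-f\|\to0$. Hence $\|\hat f-f\|\to0$ in probability.

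**Conclusion.** Condition on $P_0$, the pilot pool and the pooled locations. Let $g$ be the projection of $f-\hat f$ on the span of the $v_i$, so that $h_i=f(x_i)-\hat f(x_i)$.

When $\|f-\hat f\|\le\min(c,\varepsilon)$, Theorem III.4 applies. By Pinsker's inequality, the $Y_i$ are within total variation $C\|f-\hat f\|$ of independent bits with means $\theta(x_i)$.

With such bits, the labeled points of step 4 form a Poisson process of intensity $Mp$. It has at least $m$ points with probability tending to one, and $m$ of them drawn at random have law $p^{\otimes m}$. Altogether, the error is at most

$$C\,\mathbb E\min\big(1,\|\hat f-f\|_{\mathcal K}\big)+e^{-\Theta(m)}\to0 .\qquad\square$$

### F. Proof of Theorem III.6

Choose $\eta_0\in(\pi,\bar\eta)$ with $\eta_0>(1-r_+)_+(1-r_u)_+$, and fix a small $w>0$. For $\vartheta=(\vartheta_1,\vartheta_2)$ near $0$, give the first two points positive masses $w(\eta_0\pm\vartheta_1)$ and negative masses $w(1-\eta_0\pm\vartheta_2)$. Give the third point the remaining mass, divided so that the prior is $\pi$. All these distributions have $\eta\le\bar\eta$.

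At $\vartheta=0$, in the direction $(a,b)$, the Fisher informations of the labeled sample and of the PU data, divided by $m$, tend to

$$I_{\rm lab}=2w\Big[\frac{a^2}{\eta_0}+\frac{b^2}{1-\eta_0}\Big],\qquad I_{\rm PU}=2w\Big[\frac{a^2}{r_+\eta_0}+\frac{(a+b)^2}{r_u}\Big].$$

We claim that $I_{\rm PU}<I_{\rm lab}$ in some direction. If $r_+\ge1$, take $(a,b)=(1,-1)$. Otherwise take $a=-r_+\eta_0/(1-r_+)$ and $b=r_u-a$. The choice of $\eta_0$ gives $b>1-\eta_0$, so

$$I_{\rm PU}-I_{\rm lab}=2wb\Big(1-\frac b{1-\eta_0}\Big)<0 .$$

By continuity, the inequality persists in this direction at all $\vartheta$ in a small closed square $S$ around $0$.

Suppose that the errors $e_m(\vartheta)$ tend to zero pointwise. By dominated convergence on a slightly larger square,

$$\int_S\big[e_m(\vartheta)+e_m(\vartheta+(a,b)/\sqrt m)\big]\,d\vartheta\to0 .$$

So there are $\vartheta_m\in S$ at which both terms tend to zero. Pass to a subsequence along which $\vartheta_m$ converges.

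Compare the parameters $\vartheta_m$ and $\vartheta_m+(a,b)/\sqrt m$. Their Hellinger affinities tend to $e^{-I_{\rm PU}/8}$ for the PU data and to $e^{-I_{\rm lab}/8}$ for the labeled sample, with informations taken at the limit point. A randomized map cannot decrease affinity, and affinity is uniformly continuous in total variation. Hence $I_{\rm PU}\ge I_{\rm lab}$, a contradiction. $\square$

### G. Proof of Theorem III.7

Write $n=n_+$. The sample U carries no information about $\eta$. By truncating the output we may assume $m\le n$.

**Reduction to a ball.** The admissible posteriors form a complete metric space in the $C^\alpha$ norm, and each error $e_n$ is continuous on it. Suppose that $\limsup e_n<1$ everywhere. By Baire's theorem, for some $n_0$, the set where $e_n\le1-1/n_0$ for all $n\ge n_0$ has an interior point.

Move this point slightly towards the constant $\pi$. We obtain $\eta_0$ and $r>0$ such that every $\eta$ with $\int\eta=\pi$ and $\|\eta-\eta_0\|_{C^\alpha}\le r$ lies in that set. We show that the error tends to one on average over a family in this ball.

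**The family.** Divide the cube into $T=\lceil(8n/\pi)^{1/d}\rceil^d$ equal cells. Fix a smooth bump $0\le\phi\le1$ supported inside the unit cube, with integral $\bar\phi>0$. Let $\phi_j$ be its rescaled copy on cell $j$.

Let $a=c_1T^{-\alpha/d}$, and let $\sigma_j$ be independent uniform signs with average $\bar\sigma$. Put

$$\eta_\sigma=\frac{\eta_0+a\sum_j\sigma_j\phi_j}{1+a\bar\phi\bar\sigma/\pi}.$$

Then $\int\eta_\sigma=\pi$. For small $c_1$ and large $n$, all the $\eta_\sigma$ lie in the ball. Also $ma^2\to\infty$.

For a labeled list, let $N_j$ count the negatives in cell $j$. Consider the event

$$\mathcal E=\Big\{\sum_jN_j\sigma_j\le-\tfrac12ma\bar\phi,\quad\sum_jN_j^2\le m\sqrt{ma^2}\Big\}.$$

**A true sample.** We have $\mathbb E\sum_jN_j^2\le m+m^2/T\le2m$. Given $\sigma$, the sum $\sum_jN_j\sigma_j$ has $m$ i.i.d. terms bounded by one. Their mean is $-a\bar\phi(1+o(1))+O_P(T^{-1/2})$. Both $T^{-1/2}$ and $m^{-1/2}$ are $o(a)$, so $\Pr(\mathcal E)\to1$.

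**A relabeler's output.** Up to probability $o(1)$, P can be extracted from a Poisson process of intensity $(2n/\pi)(\eta_0+a\sum_j\sigma_j\phi_j)$. Condition on this process and on the output. The $\sigma_j$ remain independent.

Points in a cell can only favor $\sigma_j=+1$. So the posterior odds of $+1$ are at least $\exp(-4na\bar\phi/(\pi T))\ge\exp(-a\bar\phi/2)$. Each posterior mean is therefore at least $-a\bar\phi/4$. Chebyshev's inequality gives

$$\Pr(\mathcal E)\le\frac{m\sqrt{ma^2}}{(ma\bar\phi/4)^2}+o(1)\to0 .$$

Thus the average of $e_n(\eta_\sigma)$ tends to one, a contradiction. $\square$

### H. Proof of Corollary III.8

Choose $s$ strictly between $\lim m/n$ and $e(1-\bar\eta)/(1-e\bar\eta)$. Set aside a small pilot sample and Poissonize the rest, with mean $n'$ slightly below $n$ and $M=sn'\ge(1+\iota)m$.

Thin the marked points to obtain $P_0$ with intensity $M\eta\mu$, and pool all other points. Let $Z$ indicate a marked point. Then

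$$q=\frac{(e-s)\eta}{1-s\eta},\qquad\theta=\frac{s(1-\eta)}{1-s\eta}.$$

Take $W=s$ when $Z=0$ and $W=-s(1-e)/(e-s)$ when $Z=1$. Then $\mathbb EW=\theta$ and

$$\mathbb EW-\mathbb EW^2=\frac{s(1-s)\,[\,e(1-\eta)-s(1-e\eta)\,]}{(e-s)(1-s\eta)}>0\qquad(0\le\eta\le\bar\eta).$$

This replaces (2). Since $dq/d\eta>0$, Appendix E applies with $\varrho=s+s(1-e)/(e-s)$. $\square$
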